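\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{mechanism}{Mechanism}
\renewcommand{\themechanism}{\ensuremath{\mathcal{M}_{\arabic{mechanism}}}}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\set}[1]{\{#1\}}

\title{Optimal and Near-Optimal Non-Obviously Manipulable Mechanisms\\
for Hedonic Games with Restricted Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an additively separable hedonic game, agents give scores to one another
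and value a coalition by the sum of the scores of its members. Ferraioli,
Fomenko, and Varricchio studied when a deterministic welfare-maximizing
mechanism can be non-obviously manipulable (NOM) if the scores lie in
$\set{-x,0,1}$. For $n$ agents, their characterization leaves open a range of
values of $x$ close to $1/n$.

We give an exact characterization for every $n\ge4$ and every set of scores
that has a minimum and a maximum. The answer depends only on the extreme
scores and on how close the positive and the negative scores come to zero.
For $\set{-x,0,1}$ this closes the gap, which turns out to contain
$\Theta(\sqrt n)$ alternations between existence and non-existence.

We then measure the welfare lost where optimality and NOM conflict. For scores
$\set{-x,0,1}$, any $x>0$, and $n\ge 8$, every $\rho$-approximation algorithm
can be made NOM, with polynomial overhead and ratio
$\max\set{\rho,1+\frac4{n-7}}$. For each fixed score set with a minimum and a
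maximum, the best ratio of a deterministic NOM mechanism, with no limit on
running time, is either $1$ for all large $n$ or $1+\Theta(1/n)$. For such
fixed sets, the upper bound $1+O(1/n)$ also holds in fractional hedonic games.
\end{abstract}

\section{Introduction}
In a \emph{hedonic game} \citep{DG80}, agents are partitioned into coalitions
and each of them cares only about her own coalition. Two standard classes
derive preferences from scores that agents give to one another. The scores
are summed in \emph{additively separable} games (ASHGs; \citealp{BJ02}) and
averaged in \emph{fractional} games (FHGs; \citealp{A19}). A designer who wants
high social welfare must first ask for these scores, and the agents may lie.

Ruling out all profitable lies is too expensive: with general scores, no
strategyproof mechanism has a bounded approximation ratio \citep{FKMZ21}.
\emph{Non-obvious manipulability} (NOM), due to \citet{TM20}, rules out only
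the lies that improve an agent's best case or worst case. It was brought to
hedonic games by \citet{FFV25}. They showed that ASHGs with $n$ agents have an
optimal NOM mechanism for scores $\set{-1/n,1}$, but not in general for scores
$\set{-n,1}$. A similar dependence on the admissible scores appears in group
activity selection \citep{FV26}.

The closest work to ours is that of \citet{source}. They prove that all
optimal mechanisms are NOM when scores are arbitrary reals. They then consider
ASHGs with \emph{general duplex} scores $\set{-x,0,1}$. Let $\phi_n$ be $1$
for even $n$ and $0$ for odd $n$. Their Theorem~5 gives an optimal NOM
mechanism for
\[
x\in\Big(0,\tfrac{2}{n^2-3+\phi_n}\Big]\cup
\Big[\tfrac1{n+\phi_n},1\Big]\cup[2n-3,\infty),
\]
and excludes one for
\[
x\in\Big(\tfrac{2}{n^2-3+\phi_n},\tfrac1{n+\sqrt{2n+2-\phi_n}}\Big)\cup(1,2n-3).
\]
They leave open both the remaining values of $x$ and the extension to other
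discrete score sets.

\paragraph{Our Contribution.}
We settle both questions for ASHGs with $n\ge4$ agents. As in the earlier
characterization, mechanisms are deterministic. Theorem~\ref{thm:main} decides
the existence of an optimal NOM mechanism for every score set with a minimum
and a maximum, and so for all finite sets and compact intervals. One
inequality accounts for all the duplex thresholds below $x=1$. It also shows
that the open range does not hide a single threshold: the values $x<1$ with no
optimal NOM mechanism form $\sqrt{n/2}+O(1)$ separate intervals
(Corollary~\ref{cor:duplex}).

Next, we show how to turn an approximation algorithm into a NOM mechanism
(Theorem~\ref{thm:box}). For ASHGs with general duplex scores and $n\ge8$, a
ratio $\rho$ becomes at most $\max\set{\rho,1+\frac{4}{n-7}}$, whatever $x$ is.
The transformation applies to the other score sets above and to FHGs, with a
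loss that depends on the scores. Finally, for ASHGs with a fixed score set, we
prove that the best NOM ratio is either eventually $1$ or $1+\Theta(1/n)$, and
we determine which case occurs (Theorem~\ref{thm:tight}).

Several of our tools come from earlier work. Octopus graphs and their
generalization, almost isolated cliques, and merging arguments with ties broken
towards few coalitions are due to \citet{FFV25}. The two manipulations we use
(giving everyone the top score, or the bottom score) and counterexamples with
two cliques appear in \citet{source}. The idea of obtaining NOM by overriding an
algorithm on selected inputs was used in fair division by \citet{PV22}. What
makes our characterization exact is a count of the friends that an agent must
lose to fall below the utility guaranteed by a lie, together with instances
that attain this count.

\section{Notation and Preliminaries}

\subsection{Hedonic Games and Score Sets}
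Let $\N=\set{1,\dots,n}$ be the set of agents. The \emph{type} $w_i$ of agent
$i$ gives each $j\ne i$ a score $w_{ij}$ from a \emph{score set}
$W\subseteq\mathbb R$. We call $j$ a \emph{friend} of $i$ if $w_{ij}>0$ and an
\emph{enemy} if $w_{ij}<0$. For $S\subseteq\N\setminus\set i$, let
$w_i(S)=\sum_{j\in S}w_{ij}$. The utility $u_i(S\cup\set i)$ equals $w_i(S)$
in ASHGs and $w_i(S)/(|S|+1)$ in FHGs. In a partition $\pi$ of $\N$, the
coalition of $i$ is $\pi(i)$, its other members are her \emph{partners}, and
$u_i(\pi)=u_i(\pi(i))$.

Throughout, $W$ has a minimum and a maximum. It may depend on $n$ unless we
call it fixed. If $W$ has no negative element, or no positive element, then a
constant mechanism is optimal and NOM: return the grand coalition or all
singletons, respectively. We exclude these cases and rescale so that
\[
\max W=1,\qquad \min W=-x<0 .
\]
Two more parameters will matter:
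\[
p=\inf\set{z: z\in W,\ z>0},\qquad y=\inf\set{|z|: z\in W,\ z<0}.
\]
General duplex scores have $p=1$ and $y=x$.

\subsection{Mechanisms and Manipulability}
A \emph{mechanism} $\M$ maps each profile of declarations
$\dd=(d_1,\dots,d_n)$, with entries $d_{ij}\in W$, to a partition. We write
$\dd_{-i}$ for the declarations of the agents other than $i$.

\begin{definition}[\citealp{TM20}]
A mechanism $\M$ is NOM if, for all agents $i$, types $w_i$, and
declarations $d_i$,
\begin{enumerate}
\item $\max_{\dd_{-i}}u_i(\M(w_i,\dd_{-i}))\ge
       \max_{\dd_{-i}}u_i(\M(d_i,\dd_{-i}))$, and
\item $\min_{\dd_{-i}}u_i(\M(w_i,\dd_{-i}))\ge
       \min_{\dd_{-i}}u_i(\M(d_i,\dd_{-i}))$,
\end{enumerate}
where $u_i$ is computed from $w_i$.
\end{definition}
The extrema exist because there are finitely many partitions. We denote by
$d_i^+$ the declaration whose scores are all $1$, and by $d_i^-$ the one whose
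scores are all $-x$.

\subsection{Welfare and Approximation}
Given $\dd$, the \emph{social welfare} $\SW(\pi)$ is the sum of the utilities
computed from $\dd$, and $\opt\ge0$ is its maximum. A mechanism is
\emph{$\rho$-approximate}, for $\rho\ge1$, if
$\rho\cdot\SW(\M(\dd))\ge\opt$ on every profile. It is \emph{optimal} if this
holds with $\rho=1$.

The \emph{weight} of a pair $\set{i,j}$ is $\hat d_{ij}=d_{ij}+d_{ji}$. For
disjoint sets $A,B$, let $\cut(A,B)=\sum_{i\in A,\,j\in B}\hat d_{ij}$. In
ASHGs, $\SW(\pi)$ is the total weight of the pairs that $\pi$ keeps together.
Merging two coalitions $A$ and $B$ therefore changes it by $\cut(A,B)$.

\section{NOM and Optimality for General Score Sets}\label{sec:opt}
This section concerns ASHGs and places no limit on running time. For $x<1$,
define
\[
h=\frac{1-x}{2x},\qquad K=\min\set{\lceil h\rceil,\,n-1},\qquad
c=\min\set{K,\,\lceil n/2\rceil}.
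\]
Note that $0\le K-1<h$, and that $c$ maximizes $\ell(n-\ell)$ over
$\ell\in\set{1,\dots,K}$.

\begin{theorem}\label{thm:main}
Let $n\ge4$, $\max W=1$, and $\min W=-x<0$. ASHGs with scores in $W$ admit an
optimal NOM mechanism if and only if one of the following holds:
\begin{itemize}
\item $x>1$ and $y\ge 2n-3$;
\item $x=1$;
\item $x<1$ and
\begin{equation}\label{eq:star}
(n-K)(p+x)\ \ge\ 2x\,c\,(n-c).
\end{equation}
\end{itemize}
\end{theorem}

We first prove some lemmas and define the mechanism. We then treat the cases
in turn, and end the section with general duplex scores.

\subsection{Preliminary Results}
The following profiles are the generalized octopus graphs of \citet{FFV25},
written with the extreme scores of $W$.

\begin{definition}
Let $i$ be an agent and $\sigma$ a partition. In an \emph{$(i,\sigma)$-profile},
every $j\ne i$ declares $1$ for her partners in $\sigma$ and $-x$ for everyone
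else. The declaration of $i$ is arbitrary.
\end{definition}

Given $i$ and $S\subseteq\N\setminus\set i$, we always write
$R=\N\setminus(S\cup\set i)$. We need two partitions:
\[
\sigma_{i,S}=\set{S\cup\set i}\cup\set{\set j:j\in R},
\qquad
\tau_{i,S}=\set{S\cup\set i,\ R},
\]
where $R$ is omitted if it is empty.

\begin{lemma}\label{lem:unique}
Let $n\ge3$, and let $\dd$ be both an $(i,\sigma)$-profile and an
$(i',\sigma')$-profile. Then $\sigma=\sigma'$ in each of these cases:
\begin{itemize}
\item[(a)] both partitions have at most two coalitions;
\item[(b)] $\sigma=\sigma_{i,S}$ and $\sigma'=\sigma_{i',S'}$ with $S,S'$
non-empty.
\end{itemize}
\end{lemma}
\begin{proof}
The declaration of any $j\notin\set{i,i'}$ shows that $\sigma(j)=\sigma'(j)$.
Such a $j$ exists, which proves (a). For (b), if such a $j$ lies in
$S\cup S'$, then $\sigma(j)=\sigma'(j)$ is the only non-singleton coalition of
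both partitions. Otherwise $S=\set{i'}$ and $S'=\set i$, and again
$\sigma=\sigma'$.
\end{proof}

The best case is handled as in \citet{source}.

\begin{lemma}\label{lem:best}
Every optimal mechanism satisfies Condition~1.
\end{lemma}
\begin{proof}
Let $S$ be the set of friends of $i$, and take the $(i,\sigma_{i,S})$-profile
with $d_i=w_i$. Pairs inside $S\cup\set i$ have positive weight, and all other
pairs have negative weight. So $\sigma_{i,S}$ is the unique optimum, and it
gives $i$ her largest possible utility.
\end{proof}

The next two lemmas extend the octopus and almost isolated clique lemmas of
\citet{FFV25} and \citet{source} to general scores. The first also bounds the
loss of every other partition.

\begin{lemma}\label{lem:oct}
In an $(i,\sigma_{i,S})$-profile, for every $\mu\in[0,2x|S|]$ and every
partition $\pi$,
\[
\SW(\sigma_{i,S})-\SW(\pi)\ \ge
\sum_{j\in S\setminus\pi(i)}(\hat d_{ij}-\mu)
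+\sum_{j\in R\cap\pi(i)}(\mu-\hat d_{ij}).
\]
\end{lemma}
\begin{proof}
Put $a=|S\cap\pi(i)|$, $t=|S\setminus\pi(i)|$, and $b=|R\cap\pi(i)|$. A pair
not containing $i$ has weight $2$ if it lies in $S$, and weight $-2x$
otherwise. The partition $\sigma_{i,S}$ keeps together all pairs of the first
kind and none of the second. The partition $\pi$ keeps together at least
$ab+\binom b2$ pairs of the second kind. Hence
\[
\SW(\sigma_{i,S})-\SW(\pi)\ge
\sum_{j\in S\setminus\pi(i)}\hat d_{ij}-\sum_{j\in R\cap\pi(i)}\hat d_{ij}
+2x\Big(ab+\tbinom b2\Big).
\]
It remains to show that the last term is at least $\mu(b-t)$. This is clear if
$b\le t$. If $b>t$, then
\[
\mu(b-t)\le 2x(a+t)(b-t)\le 2x\big(ab+t(b-t)\big)
\le 2x\Big(ab+\tbinom b2\Big),
\]
since $t(b-t)$ counts the pairs across a bipartition of a set of size $b$.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $x<1$, let $S$ and $R$ be non-empty, and let $\pi$ be optimal for an
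$(i,\tau_{i,S})$-profile. Then each of $S$ and $R$ is either contained in
$\pi(i)$ or a coalition of $\pi$.
\end{lemma}
\begin{proof}
Weights are positive within $S$ and within $R$, and negative between them. So
the coalitions other than $\pi(i)$ are the non-empty sets among
$S\setminus\pi(i)$ and $R\setminus\pi(i)$.

Suppose that, for some $T\in\set{S,R}$, both $A=T\cap\pi(i)$ and
$B=T\setminus\pi(i)$ are non-empty. For $j\in T$, let
$g_j=\cut(\set j,\pi(i)\setminus T)$. Neither merging $B$ into $\pi(i)$ nor
moving $A$ into $B$ increases the welfare, so
\[
2|A||B|+\sum_{j\in B}g_j\le0,\qquad 2|A||B|-\sum_{j\in A}g_j\le0 .
\]
Thus some $g_j$ is at most $-2$ and another is at least $2$. But $g_j-d_{ij}$
is the same for all $j\in T$, so these values differ by at most $1+x<2$, a
contradiction.
\end{proof}

\subsection{The Mechanism}
\begin{mechanism}\label{mech:opt}
On input $\dd$, proceed as follows.
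\begin{itemize}
\item If $x>1$, return an optimum with as many coalitions as possible.
\item If $x=1$, return $\tau_{i,S}$ when $\dd$ is an $(i,\tau_{i,S})$-profile
for some $i,S$. Otherwise return any optimum.
\item If $x<1$, return $\sigma_{i,S}$ when $\dd$ is an
$(i,\sigma_{i,S})$-profile for some $i,S$ with $|S|\ge K$. Otherwise return an
optimum with as few coalitions as possible.
\end{itemize}
\end{mechanism}

\begin{lemma}\label{lem:mopt}
For $n\ge3$, \ref{mech:opt} is well defined and optimal.
\end{lemma}
\begin{proof}
It is well defined by Lemma~\ref{lem:unique}. If $x=1$, the pairs inside a
coalition of $\tau_{i,S}$ have non-negative weight and all others have
non-positive weight, so $\tau_{i,S}$ is optimal.

Let $x<1$ and $|S|\ge K$. If $|S|\ge h$, apply Lemma~\ref{lem:oct} with
$\mu=1-x=2xh$. We have $\hat d_{ij}\ge1-x$ on $S$ and $\hat d_{ij}\le1-x$ on
$R$, so $\sigma_{i,S}$ is optimal. If $|S|<h$, then $K=|S|=n-1$. All weights
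are then positive, and $\sigma_{i,S}=\set\N$ is optimal.
\end{proof}

By Lemmas~\ref{lem:best} and~\ref{lem:mopt}, only Condition~2 has to be
checked for \ref{mech:opt}.

\subsection{Case $x>1$: An optimal NOM mechanism exists exactly when $y\ge2n-3$}
If $i$ declares $d_i^-$, or if all other agents give her the score $-x$, then
every pair containing $i$ has negative weight. In both situations she is alone
in every optimum. So, under an optimal mechanism, the worst-case utility is
$0$ for $d_i^-$ and at most $0$ for every declaration. Condition~2 therefore
holds if and only if truthful agents never receive negative utility.

Suppose that $y\ge2n-3$, and that \ref{mech:opt} returns a partition $\pi$
placing a truthful agent $i$ with an enemy. Then
\[
\cut(\set i,\pi(i)\setminus\set i)\le 2n-3-y\le0 .
\]
Isolating $i$ gives an optimum with more coalitions, a contradiction. Hence
\ref{mech:opt} is NOM.

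Suppose that $y<2n-3$, and choose $-z\in W$ with $0<z<2n-3$. We specify a set
$C\ni i$ and the scores within it, and set all remaining scores to $-x$.
Agents outside $C$ are then alone in every optimum.

If $z\ne1$, let $s=\min\set{\lceil z\rceil,n-1}$, so that $s-1<z<2s-1$. Take
$|C|=s+1$. All scores within $C$ are $1$, except that $i$ gives $-z$ to one
agent. Splitting $C$ separates at least $s$ pairs, whose total weight is at
least $2s-1-z>0$. So every optimum contains $C$, and $i$ gets $s-1-z<0$.

If $z=1$, take $|C|=4$. All scores within $C$ are $1$, except that $i$ gives
$-1$ to two agents. The weights within $C$ are non-negative, and the positive
ones form a connected graph on $C$. So every optimum contains $C$, and $i$
gets $-1$. In both cases, no optimal mechanism is NOM.

\subsection{Case $x=1$: An optimal NOM mechanism exists}
For every $d_i$ and every $S$, the mechanism \ref{mech:opt} gives $i$ the set
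of partners $S$ on the corresponding $(i,\tau_{i,S})$-profile. Her worst case
is thus independent of her declaration, and Condition~2 holds.

\begin{remark}
For $W=[-1,1]$, existence is also stated by \citet{source}, as a consequence of
scale-independence and with no restriction on $n$. We do not rely on that
argument, because the statement fails for $n=2$. An optimal mechanism joins
the two agents if $\hat d_{12}>0$ and separates them if $\hat d_{12}<0$.
Consider the tie $(d_{12},d_{21})=(1,-1)$. If they are joined there, agent~$1$
of type $1/2$ raises her worst case from $0$ to $1/2$ by declaring $1$. If
they are separated, agent~$2$ of type $-1/2$ raises hers from $-1/2$ to $0$ by
declaring $-1$. Our proof for $x=1$ works for all $n\ge3$.
\end{remark}

\subsection{Case $x<1$ and \eqref{eq:star} holds: An optimal NOM mechanism exists}
For a type $w_i$, let
\[
V(w_i)=\min\set{w_i(S): S\subseteq\N\setminus\set i,\ |S|\ge K}.
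\]
Whatever $i$ declares, \ref{mech:opt} gives her any prescribed set of at least
$K$ partners on some profile. So every declaration has worst-case utility at
most $V(w_i)$. Condition~2 now follows from the next lemma.

\begin{lemma}
If $x<1$ and \eqref{eq:star} holds, then \ref{mech:opt} always gives a
truthful agent $i$ utility at least $V(w_i)$.
\end{lemma}
\begin{proof}
Suppose first that the input is an $(i',\sigma_{i',S'})$-profile with
$|S'|\ge K$. If $i=i'$, she has at least $K$ partners. If $i\neq i'$, her
partners are exactly her friends. The claim holds in both cases.

On any other input, the output $\pi$ is an optimum with as few coalitions as
possible. Let $S$ be the set of partners of $i$, and suppose that
$w_i(S)<V(w_i)$. Then $\ell=|\pi(i)|\le K\le n-1$, so $R\ne\emptyset$.

We claim that $R$ contains at least $n-K$ friends of $i$. Otherwise, add to
$S$ all members of $R$ who are not her friends. The resulting set has size at
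least $(n-1)-(n-K-1)=K$ and value at most $w_i(S)<V(w_i)$, which is
impossible.

Now $\cut(\pi(i),R)$ is a sum of $2\ell(n-\ell)$ scores. All of them are at
least $-x$, and at least $n-K$ of them are at least $p$. Since
$\ell(n-\ell)\le c(n-c)$, inequality \eqref{eq:star} yields
\[
\cut(\pi(i),R)\ge (n-K)(p+x)-2x\,\ell(n-\ell)\ge0 .
\]
So some coalition $D\subseteq R$ of $\pi$ has $\cut(\pi(i),D)\ge0$. Merging it
with $\pi(i)$ gives an optimum with fewer coalitions, a contradiction.
\end{proof}

\subsection{Case $x<1$ and \eqref{eq:star} fails: No optimal NOM mechanism exists}
\label{sec:fail}
Suppose that $i$ declares $d_i^+$ and has $s\le K-1$ partners in a partition
$\pi$. Then $\pi$ has another coalition, and every such coalition $D$
satisfies
\begin{equation}\label{eq:merge}
\cut(\pi(i),D)\ge|D|(1-x-2xs)\ge|D|\big(1-(2K-1)x\big)>0,
\end{equation}
because $K-1<h$. Thus $\pi$ is not optimal. Under any optimal mechanism,
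declaring $d_i^+$ therefore guarantees at least $K$ partners, and hence
utility at least $V(w_i)$. It suffices to find a type $w_i$, and a profile
with $d_i=w_i$, on which every optimum gives $i$ less than $V(w_i)$.

Since \eqref{eq:star} fails, there is a positive $q\in W$ with
\begin{equation}\label{eq:q}
(n-K)(q+x)<2x\,c\,(n-c).
\end{equation}

\paragraph{First subcase: $q<(2K-1)x$.}
Let all scores of $w_i$ be $q$, so that $V(w_i)=Kq$. Take $|S|=K-1$ and the
$(i,\sigma_{i,S})$-profile with $d_i=w_i$. Apply Lemma~\ref{lem:oct} with
$\mu=2x(K-1)<1$. Each term of the first sum equals $1+q-\mu>0$, and each term
of the second equals $(2K-1)x-q>0$. So $i$ has exactly the partners $S$ in
every optimum, and gets $(K-1)q<V(w_i)$.

\paragraph{Second subcase: $q\ge(2K-1)x$.}
Here \eqref{eq:q} implies $K(n-K)<c(n-c)$, so $c=\lceil n/2\rceil\le K-1$.
Let $w_i$ give the score $-x$ to $K-1$ agents and the score $q$ to the other
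$n-K$. Any set of at least $K$ partners contains a friend, so
\[
V(w_i)\ge q-(K-1)x>0 .
\]
Let $S$ consist of $s=c-1\ge1$ enemies, and put $r=|R|=n-c$. Take the
$(i,\tau_{i,S})$-profile with $d_i=w_i$. All $n-K$ friends lie in $R$. Using
\eqref{eq:q} and then $r\le c\le K-1<h$, we get
\[
\beta:=\cut(\set i,R)=(n-K)(q+x)-2xr<2xsr<(1-x)s .
\]
By Lemma~\ref{lem:clique}, an optimum is obtained from $\set{\set i,S,R}$ by
merging $\set i$ with neither set, with $S$, with $R$, or with both. The
respective changes in welfare are
\[
0,\qquad (1-x)s,\qquad \beta,\qquad (1-x)s+\beta-2xsr .
\]
The second is strictly the largest. So $i$ gets $-xs<0<V(w_i)$ in the unique
optimum. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{General Duplex Scores}
\begin{corollary}\label{cor:duplex}
Let $n\ge4$ and $x>0$. ASHGs with scores $\set{-x,0,1}$ admit no optimal NOM
mechanism if and only if $1<x<2n-3$ or
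\[
\frac1x\ \in\ \bigcup_{k=\lceil n/2\rceil+1}^{n-1}
\left(2k-1,\ \frac{2\lfloor n^2/4\rfloor}{n-k}-1\right).
\]
This union of open intervals has $\sqrt{n/2}+O(1)$ connected components.
\end{corollary}
\begin{proof}
Put $Q=\lfloor n^2/4\rfloor$, $t_k=\frac{2Q}{n-k}-1$, and $I_k=(2k-1,t_k)$.
For $x\ge1$, the number $1/x$ lies in none of the listed intervals, and the
claim follows from Theorem~\ref{thm:main} with $y=x$.

Let $t=1/x>1$. For $k\le n-1$, we have $K\ge k$ if and only if $t>2k-1$. With
$p=1$, inequality \eqref{eq:star} reads $(n-K)(t+1)\ge2c(n-c)$. If
$K\le\lceil n/2\rceil$, this says $t\ge2K-1$, which is true. Hence
\eqref{eq:star} fails exactly when $K>\lceil n/2\rceil$ and $t<t_K$, and in
that case $t\in I_K$. Conversely, if $t$ lies in a listed interval $I_k$, then
$K\ge k>\lceil n/2\rceil$ and $t<t_k\le t_K$.

The listed intervals are non-empty because $k(n-k)<Q$, and both endpoints
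increase with $k$. Moreover, $I_k$ and $I_{k+1}$ are disjoint if and only if
$(k+1)(n-k)\ge Q$, that is,
\[
(2k+1-n)^2\le(n+1)^2-4Q=2n+2-\phi_n .
\]
This holds for $\sqrt{n/2}+O(1)$ indices $k$ with
$\lceil n/2\rceil<k\le n-2$.
\end{proof}

\begin{example}
For $n=10$, the intervals are $(11,\frac{23}2)$, $(13,\frac{47}3)$, $(15,24)$,
and $(17,49)$. So optimality and NOM are incompatible exactly for
\[
x\in\big(\tfrac1{49},\tfrac1{13}\big)\cup
\big(\tfrac2{23},\tfrac1{11}\big)\cup(1,17).
\]
\end{example}

Theorem~\ref{thm:main} also settles the intervals $W=[-x,1]$. There $p=y=0$,
and \eqref{eq:star} fails because $c(n-c)\ge K(n-K)$. So, for $n\ge4$, an
optimal NOM mechanism exists if and only if $x=1$.

\section{Approximate NOM Mechanisms}
We now ask how much welfare has to be given up when Theorem~\ref{thm:main}
excludes optimality.

\subsection{From Algorithms to NOM Mechanisms}
In an $(i,\tau_{i,S})$-profile, the other agents form two cliques of high
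welfare. Placing $i$ with $S$ therefore costs comparatively little, unless she
declares many strongly negative scores in $S$. We cap the number of her
declared enemies in $S$ by
\[
\kappa=\left\lfloor\frac{2(n-1)}{1+y}\right\rfloor ,
\]
and we enforce the same cap on all other outputs.

\begin{mechanism}\label{mech:box}
Let $\mathcal A$ be an algorithm that maps profiles to partitions.
\begin{enumerate}
\item If $\dd$ is an $(i,\tau_{i,S})$-profile for some $i,S$ such that
$d_{ij}<0$ for at most $\kappa$ agents $j\in S$, return $\tau_{i,S}$.
\item Otherwise, start from $\pi=\mathcal A(\dd)$ and repeat the following. If
a coalition has negative total weight, split it into singletons. If there is
none, isolate an agent $i$ with $\cut(\set i,\pi(i)\setminus\set i)<0$. Return
$\pi$ when neither operation applies.
\end{enumerate}
\end{mechanism}

Let $\lambda=1-x$ if $x\le1$, and $\lambda=\frac{2(x-1)}{1+y}$ if $x>1$.

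\begin{theorem}\label{thm:box}
Let $n\ge3$, $\max W=1$, and $\min W=-x<0$. In both ASHGs and FHGs,
\ref{mech:box} is NOM. Given $x$ and $\kappa$, it uses at most one call to
$\mathcal A$ and polynomially many other operations. If $\mathcal A$ is
$\rho$-approximate, the ratio of \ref{mech:box} is at most
\begin{align*}
&\max\Big\{\rho,\ \frac{n-3}{n-3-2\lambda}\Big\}
 &&\text{in ASHGs with } n>3+2\lambda,\\
&\max\Big\{\rho,\ \frac{n-1}{n-3-\max\set{1,x}}\Big\}
 &&\text{in FHGs with } n>3+\max\set{1,x}.
\end{align*}
\end{theorem}
\begin{proof}
Step~1 is well defined by Lemma~\ref{lem:unique}. For each $i$, the only set
to test is $S=\set{j\ne i:d_{ji}=1}$. Each operation of Step~2 increases the
number of coalitions, so fewer than $n$ are performed.

(NOM) In both classes, agent $i$ has a best coalition in which all partners
are friends. Step~1 returns this coalition on a profile where she is truthful,
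which proves Condition~1.

For Condition~2, let $U$ be the minimum of $u_i(S\cup\set i)$ over all sets
$S$ of at most $\kappa$ true enemies of $i$, including $S=\emptyset$. Whatever
$i$ declares, Step~1 returns each of these coalitions on some profile. So
every declaration has worst-case utility at most $U$.

A truthful agent is never placed with more than $\kappa$ enemies. In Step~1,
this is required of the distinguished agent, and all others are placed only
with friends. At the end of Step~2, a truthful agent $i$ placed with $e$
enemies has
\[
0\le\cut(\set i,\pi(i)\setminus\set i)\le2(n-1)-(1+y)e,
\]
so $e\le\kappa$. Let $S$ be her set of partners and $E\subseteq S$ the enemies
among them. Then $w_i(S)\ge w_i(E)$, $w_i(E)\le0$, and $|S|\ge|E|$. In both
classes, this gives $u_i(S\cup\set i)\ge u_i(E\cup\set i)\ge U$.

(Approximation) No operation of Step~2 lowers the welfare. This is immediate,
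except for isolating an agent in an FHG. In that case the total weight of her
coalition is non-negative and increases, while its size decreases. It remains
to consider Step~1. Put $s=|S|$ and $r=|R|$, so that $s+r=n-1$.

In ASHGs, let $P$ be the sum of all positive weights. Then $\opt\le P$ and
\[
P\ge s(s-1)+r(r-1)\ge\tfrac12(n-1)(n-3).
\]
Writing $z^+=\max\set{z,0}$, we have
\[
P-\SW(\tau_{i,S})=\sum_{j\in R}(d_{ij}-x)^++\sum_{j\in S}(-1-d_{ij})^+ .
\]
If $x\le1$, the second sum vanishes and the first is at most $(1-x)(n-1)$. If
$x>1$, the first vanishes and the second is at most $\kappa(x-1)$. In both
cases the total is at most $\lambda(n-1)$. Therefore
\[
\SW(\tau_{i,S})\ge\Big(1-\frac{2\lambda}{n-3}\Big)P
\ge\Big(1-\frac{2\lambda}{n-3}\Big)\opt .
\]

In FHGs, a coalition $C$ has welfare at most $|C|-1$, so $\opt\le n-1$. On the
other hand,
\[
\SW(\tau_{i,S})\ge\frac{s(s-1)-s(x-1)^+}{s+1}+r-1
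\ge s+r-3-(x-1)^+=n-3-\max\set{1,x}.\qedhere
\]
\end{proof}

For arbitrary real scores, pairing the agents along a maximum-weight matching
and leaving the others alone is $n$-approximate in ASHGs and $2$-approximate in
FHGs \citep[proof of Theorem~4]{source}. Taking for $\mathcal A$ this
algorithm, or an exact one, gives the following.

\begin{corollary}
For every $x>0$ and $n\ge8$, ASHGs with scores $\set{-x,0,1}$ admit a NOM
mechanism with ratio $1+\frac4{n-7}$, and a polynomial-time NOM mechanism with
ratio $n$. FHGs with $\max W=1$, $\min W=-x<0$, and
$n\ge5+2\max\set{1,x}$ admit a polynomial-time NOM mechanism with ratio $2$.
\end{corollary}
\begin{proof}
General duplex scores have $\lambda<2$, so
$\frac{n-3}{n-3-2\lambda}\le1+\frac4{n-7}\le n$ for $n\ge8$. In FHGs, the
assumption on $n$ is equivalent to $n-1\le2(n-3-\max\set{1,x})$.
\end{proof}

\begin{remark}
For general score sets, the bound has to depend on $W$. Consider ASHGs with
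$W=\set{-n^2,-\frac12,1}$. A mechanism with finite ratio must isolate an agent
who declares $d_i^-$, since otherwise the welfare is negative. If it is NOM,
it therefore never gives a truthful agent negative utility. Let
$d_{12}=-\frac12$ and $d_{21}=1$, and let all other scores be $-n^2$. The only
partition with positive welfare pairs agents $1$ and $2$, and it gives
agent~$1$ utility $-\frac12$. So no NOM mechanism has a finite ratio.
\end{remark}

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:tight}
Fix $W$, independent of $n$, with $\max W=1$ and $\min W=-x<0$. Let
$\rho_W(n)$ be the infimum of the ratios of NOM mechanisms for ASHGs with $n$
agents and scores in $W$. If $x=1$, or if $x<1$ and
$p\ge(2\lceil h\rceil-1)x$, then $\rho_W(n)=1$ for all large $n$. In all other
cases $\rho_W(n)=1+\Theta(1/n)$, with constants that depend on $W$.
\end{theorem}
\begin{proof}
Let $n$ be large. If $x<1$, then $K=c=\lceil h\rceil$ and \eqref{eq:star}
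becomes $p\ge(2K-1)x$. So the first claim follows from
Theorem~\ref{thm:main}. Theorem~\ref{thm:box}, with an exact algorithm, gives
$\rho_W(n)\le1+O(1/n)$.

For the lower bound, let $\M$ be NOM and $\rho$-approximate. We use the
following observation. If an output of $\M$ has welfare $\SW\le B$ and
$\opt-\SW\ge L$, with $B,L>0$, then $(\rho-1)B\ge(\rho-1)\SW\ge L$. Hence
$\rho\ge1+L/B$.

\medskip\noindent\emph{Case $x<1$.}
Choose $q\in W$ with $0<q<(2K-1)x$, and let $\varepsilon=(2K-1)x-q$. Take the
type and the profile of the first subcase of Section~\ref{sec:fail}. There
$\opt\le K^2$, and by Lemma~\ref{lem:oct} any partition that gives $i$ at
least $K$ partners loses at least $\varepsilon$. If $\M$ returns such a
partition, then $\rho\ge1+\varepsilon/K^2$.

Otherwise, the truthful worst case of $i$ is at most $(K-1)q$. By Condition~2,
on some profile with $d_i=d_i^+$ the output $\pi$ gives her at most $K-1$
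partners. Let $D$ be a largest coalition of $\pi$ other than $\pi(i)$. All
coalitions have size at most $K|D|$, so $\SW(\pi)\le nK|D|$. Merging $D$ with
$\pi(i)$ and using \eqref{eq:merge}, we obtain
\[
\rho\ge1+\frac{1-(2K-1)x}{Kn}.
\]

\medskip\noindent\emph{Case $x>1$.}
Put $m=n-1$ and $e=\big\lceil\frac{3m}{2(1+x)}\big\rceil\le m$, so that
$\frac{3m}2\le(1+x)e<\frac{3m}2+1+x$. Let $w_i$ give the score $-x$ to $e$
agents and $1$ to the rest. Consider the profile in which $i$ is truthful and
every $j\ne i$ declares $d_j^+$.

We compare each partition with the grand coalition. Separating only $i$ loses
$2m-(1+x)e$. Any other partition separates at least $m-1$ pairs of weight $2$
within $\N\setminus\set i$, so it loses at least $2(m-1)-(x-1)e$. Both
quantities are at least $\frac m2-3-x$, and welfare never exceeds $n^2$. So if
$\M$ does not return the grand coalition, then
$\rho\ge1+(\frac m2-3-x)/n^2$.

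If it does, then $i$ gets $m-(1+x)e\le-\frac m2$. By Condition~2, her true
utility is also at most $-\frac m2$ on some profile with $d_i=d_i^-$. There
she has at least $\frac m{2x}$ partners, and isolating her gains at least
$x-1$ per partner. Hence $\rho\ge1+\frac{(x-1)m}{2xn^2}$. All four bounds are
$1+\Omega(1/n)$.
\end{proof}

\section{Conclusions and Future Work}
For ASHGs with at least four agents and a score set with a minimum and a
maximum, we have determined when a deterministic mechanism can be both optimal
and NOM. With general duplex scores the answer changes $\Theta(\sqrt n)$ times
near $x=1/n$, although a $1-O(1/n)$ fraction of the optimum can be guaranteed
uniformly in $x$.

The exact characterization for FHGs remains open. Our argument does not extend
directly, since in FHGs the gain from merging two coalitions is not given by
their cut. It would also be useful to find the best NOM ratio when the score
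set varies with $n$, a case that Theorem~\ref{thm:tight} does not cover.

\end{document}
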